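# Exactly Optimal Strategy-proof Selling to Two Buyers is Undecidable on Single-crossing Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller divides one good between two buyers. Their preferences over bundles $(t,q)$, a payment and a share, are drawn independently and uniformly from the same interval of a rich single-crossing domain. The domain is given by a semi-algebraic utility function. On this interval preferences are convex, the good is normal, and the marginal utility of money is within an arbitrarily small $\delta>0$ of $1$. Mechanisms are strategy-proof and individually rational, and they assign bundles, not lotteries over bundles. A revenue-maximizing mechanism always exists. We show that no algorithm decides whether its revenue reaches a given rational number, and that no algorithm decides whether there is a best mechanism among those with finite range. We also construct one such domain on which no optimal mechanism is computable. The results concern exact optimality, not the approximation of revenue.

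**Key words**: single-crossing, non-quasilinear preference, income effect, strategy-proof, optimal mechanism, finite range, undecidability

## 1 Introduction

Consider a port authority that divides the capacity of a terminal between two operators. Each operator receives a share $q\in[0,1]$ and pays a fee $t\geq0$. The fee has to be financed, so what an operator will pay for more capacity depends a little on what she is paying already. Her preference is therefore not quasilinear, and it is her private information. The authority wants the strategy-proof mechanism with the highest expected revenue.

For preferences $\theta q-t$ the answer is in Myerson (1981). Goswami (2024a) proposes to replace quasilinearity by an ordinal condition, the single-crossing property. For one buyer he reduces the search for the best mechanism with at most $l$ bundles to a finite-dimensional program, and he suggests extensions to several buyers. This leaves three questions. What is the optimal revenue when $l$ is unrestricted? Does some finite $l$ suffice? How does one find the optimal mechanism?

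We show that with two buyers none of these questions has a general algorithmic answer (Theorem 2.1). The optimal revenue cannot be compared with a rational number. It cannot be decided whether a finite $l$ suffices. On one fixed domain optimal mechanisms exist and none of them is computable.

The usual sources of difficulty are absent. There is one good. Types are one-dimensional, independent and uniformly distributed. Preferences are convex, and income effects are nonnegative and as small as we wish. The domain is described by finitely many polynomial inequalities, so that every first-order question about the preferences themselves is decidable. The domains are, however, built for the purpose. As in Goswami (2024a), mechanisms do not use lotteries over bundles.

The idea is as follows. Under a strategy-proof mechanism each buyer chooses from a menu selected by her rival's report. The shares given to her low types determine the indifference curves reached by her higher types. With an income effect, the curve reached affects which bundle the seller wants to offer next. A menu can therefore carry a piece of information, which we call a label, from low types to higher types. The constraint $q_1+q_2\le1$ compares the labels of the two buyers' menus. We arrange that a revenue bound is attained exactly when the labels describe a run of a given machine.

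### 1.1 Related Literature

The model is that of Goswami (2024a, 2024c), and classical preferences are as in Kazumura, Mishra and Serizawa (2020). Goswami (2024b) shows for one buyer that mechanisms with finite range approximate the revenue of any strategy-proof and individually rational mechanism. Maskin and Riley (1984) study optimal Bayesian auctions for risk averse buyers. Greenwald, Oyakawa and Syrgkanis (2016) give bounds and heuristics for the strategy-proof problem with convex costs of payment.

The closest negative results known to us bound running time. Conitzer and Sandholm (2002) prove NP-completeness of deterministic mechanism design with finitely many types. Papadimitriou and Pierrakos (2011) prove NP-hardness of optimal deterministic auctions for three correlated buyers. Daskalakis, Deckelbaum and Tzamos (2014) prove #P-hardness for one buyer and many goods. Liu, Liu and Wang (2026) prove #P-hardness of the strategy-proof problem with two goods and many i.i.d. buyers. The hard instances in these papers can all be solved given enough time.

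Computable functions can have only non-computable maximizers (Specker, 1959), and computable economies can have only non-computable equilibria (Richter and Wong, 1999). There an infinite computation is written into the data. Our data are semi-algebraic, and the computation is forced by the incentive and supply constraints.

We borrow several tools. The revenue bound is Myerson's integration by parts, used in reverse: we choose the virtual surplus and derive the preferences. Our clashes resemble the non-crossing condition on two buyers' thresholds in Papadimitriou and Pierrakos (2011). Undecidability for sets of integers with successor and doubling goes back to Robinson (1958). The use of inseparable sets to exclude computable solutions follows Hanf (1974) and Myers (1974). The existence proof uses distributions in the manner of Milgrom and Weber (1985).

Section 2 gives the definitions and the main theorem. Section 3 constructs the domains. Section 4 proves the main theorem, and Section 5 concludes. The remaining proofs are in the Appendix.

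## 2 Preliminaries

The set of bundles is $\mathbb Z=[0,\infty[\times[0,1]$. We write $(t',q')<(t'',q'')$ if $t'<t''$ and $q'<q''$. A function is **semi-algebraic** if its graph is a finite Boolean combination of polynomial inequalities. Unless we say otherwise the coefficients are integers, and an algorithm receives the function as such a formula. Sets and functions defined from these by first-order formulas are effectively semi-algebraic, and first-order statements about them are decidable (Tarski, 1951).

**Definition 2.1 (Regular Economy).** Let $\delta\in\,]0,1[$. A **$\delta$-regular economy** is given by a continuous semi-algebraic function $U:\Re\times\mathbb Z\to\Re$ with the following properties.

- **Classical:** $U(\theta,t,q)$ is strictly decreasing in $t$ and strictly increasing in $q$.
- **Rich single-crossing:** if $z'<z''$, then $U(\theta,z'')-U(\theta,z')$ is strictly increasing in $\theta$ and takes both signs.
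- **Convex and normal:** for $\theta\in[0,1]$, $U(\theta,\cdot)$ is concave, and the marginal rate of substitution $-U_q/U_t$ is nonincreasing in $t$ wherever it exists.
- **Nearly quasilinear:** for $\theta\in[0,1]$, $-U_t\in[1-\delta,1+\delta]$.

There are two buyers, whose types $\theta_1,\theta_2$ are independent and uniform on $[0,1]$.

Exactly one type is indifferent between any two bundles $z'<z''$. Thus the preferences form a rich single-crossing domain in the sense of Goswami (2024a), and the prior is non-trivial and continuous in his sense.

**Definition 2.2 (Mechanism).** A **mechanism** is a Borel map $F=(F_1,F_2):[0,1]^2\to\mathbb Z^2$, $F_i=(t_i,q_i)$, with $q_1+q_2\le1$. We always require it to be **strategy-proof** and **individually rational**:
$$U(\theta_i,F_i(\theta_i,\theta_{-i}))\ge\max\{U(\theta_i,F_i(\theta_i',\theta_{-i})),\,U(\theta_i,0,0)\}\quad\text{for all } i,\theta_i,\theta_i',\theta_{-i}.$$
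We call $F_i(\cdot,\theta_{-i})$ a **menu**. The range of $F$ is $Rn(F)$, and $E[F]$ is the expectation of $t_1+t_2$. A mechanism is **optimal** if it maximizes $E[F]$ among all mechanisms.

By the single-crossing property, shares and payments are nondecreasing along every menu.

**Proposition 2.1.** Every $\delta$-regular economy has an optimal mechanism.

*Proof:* See the Appendix. ∎

**Definition 2.3 (Computable Mechanism).** A mechanism is **computable** if some algorithm, given a rectangle of profiles with rational corners and a rational accuracy, returns the averages of $q_1$ and $q_2$ over the rectangle to that accuracy.

This is a weak requirement. It says nothing about payments or about any single profile.

**Theorem 2.1.** Fix any rational $\delta\in\,]0,1[$.

1. No algorithm decides, given a $\delta$-regular economy and a rational $r$, whether the optimal revenue is at least $r$.
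2. No algorithm decides, given a $\delta$-regular economy, whether $\sup\{E[F]\mid Rn(F)\text{ is finite}\}$ is attained. The same holds for the question whether some optimal mechanism has finite range.
3. There is a $\delta$-regular economy in which no optimal mechanism is computable.

The proof passes from machines to programs, from programs to claim systems, and from claim systems to economies.

### 2.1 Programs and Claim Systems

**Definition 2.4 (Program).** A **program** has finitely many predicates on the positive integers, facts of the form $P(1)$, and clauses. A clause is a disjunction of literals $P(f(k))$ or $\neg P(f(k))$ on distinct predicates, at least one of them negative. Each $f$ is one of
$$k,\quad k+1,\quad 2k,\quad 2k-1,\quad 3k,\quad 3k-1,\quad 3k-2,\quad 5k.$$
A **model** is a truth assignment that satisfies the facts, and satisfies every clause for every integer $k\ge1$. It is **finite** if only finitely many statements $P(m)$ are true.

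Each $f$ has slope between $1$ and $5$, and $k\le f(k)\le5k$ for real $k\ge1$.

**Definition 2.5 (Claim System).** A **claim system** has finitely many nodes, divided into two classes. Each node has finitely many labels and the set of positions $[1,\infty]$. For nodes $X,Y$ of opposite classes and each label $a$ of $X$ there is a continuous, nondecreasing, semi-algebraic **reach** $\Gamma^a_{XY}:[1,\infty]\to[1,\infty]$. Label $a$ at position $k$ of $X$ and label $a'$ at position $m$ of $Y$ **clash** if
$$m<\Gamma^a_{XY}(k)\quad\text{and}\quad k<\Gamma^{a'}_{YX}(m).$$

A **labeling** assigns labels to the positions of every node in a Borel way. It is **admissible** if for each pair of nodes the pairs $(k,m)$ with a clash form a null set.

A **rounding** is a nondecreasing map $k\mapsto\hat k\in[k,\infty]$ that takes finitely many values on each bounded set. A labeling **tolerates** it if we never have both $m<\Gamma^a_{XY}(\hat k)$ and $k<\Gamma^{a'}_{YX}(\hat m)$, where $a$ and $a'$ are the labels at $k$ and $m$.

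We now associate a claim system with a program. Positions are real numbers, so the system has to mark the integers itself. Add two predicates $\mathrm{Int}$ and $\mathrm{Int}'$, and add the literal $\neg\mathrm{Int}(k)$ at the front of every clause. Then add the fact $\mathrm{Int}(1)$ and the two clauses
$$\neg\mathrm{Int}(k)\vee\mathrm{Int}'(k)\vee\mathsf{end},\qquad \neg\mathrm{Int}'(k)\vee\mathrm{Int}(k+1).\tag{1}$$
The symbol $\mathsf{end}$ will mean that no original predicate is true beyond $k$.

The nodes of the first class are the predicates, with labels *true* and *false*. The nodes of the second class are the clauses, whose labels are their disjuncts, and the facts, which have one label each. Put $c=1/1000$ and $w(k)=c/k^2$. The reaches are as follows.

- Let a clause contain a literal on $P(f(k))$. This label has reach $f(k+w(k))$ towards $P$. The label of $P$ that falsifies the literal has, at $m$, reach $\max\{1,x\}$ towards the clause, where $x>0$ solves $f(x-w(x))=m$. The two labels clash exactly when
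$$|f^{-1}(m)-k|<w(k).\tag{2}$$
- A fact $P(1)$ has reach $1+c$ towards $P$, and *false* has reach $\infty$ towards the fact. At finite positions they clash exactly when $m<1+c$.
- The label $\mathsf{end}$ has reach $\infty$ towards each original predicate, and *true* at position $m$ has reach $m$ towards the clause of $\mathsf{end}$. At finite positions they clash exactly when $k<m$.
- All other reaches equal $1$ and cause no clash.

Call a label **typical** at an integer $n$ if the labeling takes it with positive measure in every neighborhood of $n$. Every node has a typical label at every integer.

**Lemma 2.1.** Consider a program and its claim system.

(a) Take an admissible labeling, and choose a typical label for every node at every integer. The labels of the original predicates form a model. A literal chosen at $k$ is true at $k$ under the chosen labels. If the model is not finite, then $\mathrm{Int}$ is true at every integer.

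(b) If the program has a model, then some labeling tolerates some rounding. If it has a finite model, then the rounding can be taken to have finitely many values.

*Proof:* See the Appendix. ∎

## 3 Strategy-proof Mechanisms that Carry Labels

Fix $\delta$ and a claim system with $N$ nodes. Number the labels of each node by integers in $\{1,\dots,L\}$.

### 3.1 Strips and Shares

Call the types in $[0,\frac12[$ **low** and those in $[\frac12,1]$ **high**. Put $\ell=1/(6N)$ and $s_i=i\ell$. **Strip** $i$ is $[s_{i-1},s_i[$, for $i=1,\dots,3N$. Each node receives three consecutive strips, called its **entry**, **main** and **exit** strips. The nodes of the first class come first. The **position** of a type $\theta$ in strip $i$ is $\ell/(\theta-s_{i-1})$, so higher types have lower positions. Put
$$\sigma=\frac{2^{-3N}}{4000},\quad H=\frac{\sigma}{L+1},\quad H'=\frac H{200},\quad h=\frac{H'}{200N},\quad \bar q_{ij}=\frac12+10\sigma(2^i-2^j).$$
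Then $\bar q_{ij}+\bar q_{ji}=1$, and $\bar q_{ij}$ increases in $i$. The numbers $\bar q_{ij}$ with $i\ne j$ differ from each other and from $\frac12$.

For $\theta$ in strip $i$, let $S_j(\theta)$ be the set of shares intended for her when her rival is in strip $j$. If the two strips belong to nodes of opposite classes, we use this table.

| own strip $i$ | rival's strip $j$ | $S_j(\theta)-\bar q_{ij}$ |
|---|---|---|
| first entry strip of its class | main | $[-\sigma,\sigma]$ |
| any other entry strip | main | $[-H',H']$ |
| main | entry | $\{-\sigma\}$ |
| main | main | $\{-h,h\}$ |
| exit | main | $[-h,0]$ |
| main, $\theta$ at position $k$ | exit | $[0,h/k]$ |

If $i=j$, let $S_j(\theta)=\{\frac12-ih,\frac12+ih\}$. In all remaining cases let $S_j(\theta)=\{\bar q_{ij}\}$. Every share in $S_j(\theta)$ is within $\sigma$ of $\bar q_{ij}$ and within $1/200$ of $\frac12$. Put $S(\theta)=\{0\}\cup\bigcup_jS_j(\theta)$.

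Let $W$ be the union of the intervals $[\bar q_{ij}-\sigma,\bar q_{ij}+\sigma]$ over the pairs in the first four rows of the table. It is symmetric about $\frac12$. Define
$$\psi(q)=\int_0^q\operatorname{dist}(x,W)\,dx,\qquad \pi(\theta,q)=(q-q^-)^2(q^+-q)^2,$$
where $q^-\le q\le q^+$ are the nearest points of $S(\theta)\cup\{2\}$ on either side of $q$.

The function $\psi$ is constant on the intervals of $W$ and strictly increasing elsewhere, and $\psi(q)+\psi(1-q)=\psi(1)$. The function $\pi(\theta,\cdot)$ is nonnegative and vanishes exactly on $S(\theta)$. The difference $\psi-\pi$ is continuously differentiable in $q$, with first derivative bounded by $5$ and second derivative bounded by $9$. It is polynomial on each of finitely many polygons, and continuous in $\theta$ within each strip.

### 3.2 The Domain

Put $\epsil=\min\{\delta/5,1/100\}$ and $\kappa=1/1000$, and let
$$v(q)=2q-\tfrac12q^2+\min\{q,\tfrac12\},\qquad b(t)=\epsil\,(\max\{2-t,0\})^2.$$
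Thus $v(\frac12)=\frac{11}8$, $v(1)=2$, and the slopes of $v$ lie in $[1,3]$. We prescribe the virtual surplus
$$J(\theta,t,q)=\begin{cases}\kappa\,(\psi(q)-\pi(\theta,q)),&\theta\text{ low},\\ (1+\theta)v(q)-b(t),&\theta\text{ high},\end{cases}$$
and define
$$U_0(\theta,t,q)=-t+\frac1{1-\theta}\int_\theta^1J(s,t,q)\,ds.\tag{3}$$
For high types, including $\theta=1$, this is $\frac{3+\theta}2v(q)-t-b(t)$. The function $U_0$ is piecewise rational, and $U_0(0,0,0)=-2\epsil$.

A **path** is a bounded measurable map $z=(t,q):[0,1]\to\mathbb Z$ together with a Lipschitz function $u$, its **rent**, such that $u(\theta)=U_0(\theta,z(\theta))$ and $u'(\theta)=\partial_\theta U_0(\theta,z(\theta))$ almost everywhere.

**Lemma 3.1.**

(a) Let $d$ be the difference between the rents of two paths, and $\Delta q$ the difference between their shares. For $s<s'$ there are a number $\omega_0\in[\frac12,1]$ and a function $\omega$ with values in $[\frac13,12]$ such that
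$$d(s')=\omega_0\,d(s)+\int_s^{s'}\omega(\theta)\,\Delta q(\theta)\,d\theta.\tag{4}$$

(b) Every nondecreasing share function belongs to a path with $u(0)=-2\epsil$ that is strategy-proof and individually rational for $U_0$. We call it the menu **generated** by these shares.

(c) If a path has $u(0)=-2\epsil$, and $|q-\frac12|\le1/200$ at almost all low types, then $1.1<t<1.4$ at almost all low types.

*Proof:* See the Appendix. ∎

If the shares have finitely many steps, the generated menu is the one in the geometric description of Goswami (2024a). Type $0$ is indifferent between her bundle and $(0,0)$, and the type at each step is indifferent between the two adjacent bundles. The rents are therefore semi-algebraic functions of the steps.

Fix a node $X$ with main strip $j$, and a label $a$ of $X$. The **block** of $X$ is the run of consecutive strips that belong to the nodes of the other class. The **reference menu** of $a$ is generated by the following shares: $\bar q_{ij}$ on strip $i$, increased by $aH$ on the first strip of the block, and $1$ for high types. Let $u^a$ be its rent. By (4),
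$$|u^a(s_i)-u^{a'}(s_i)|\ge \ell H/3\quad\text{for }a\ne a'\text{ and every strip }i\text{ of the block}.\tag{5}$$

Let $Y$ be a node of the other class, with main strip $i$. For $\gamma\in[1,\infty]$, change the reference shares on strip $i$ to $\bar q_{ij}+h$ at positions below $\gamma$ and to $\bar q_{ij}-h$ at the other positions. Let $G^a_Y(\gamma)$ be the resulting rent at $s_i$. By (4), $G_Y^a$ is continuous and strictly increasing, and it stays within $12\ell h$ of $u^a(s_i)$. By (5), these functions have disjoint ranges for different labels.

We now single out some bundles near the entry and exit shares of $Y$.

- In the box $]1,\frac32[\,\times\,]\bar q_{i-1,j}-2\sigma,\bar q_{i-1,j}+2\sigma[$, a bundle $z$ is **permitted** if, for some label $a$,
$$U_0(s_{i-1},z)=u^a(s_{i-1}).\tag{6}$$
- In the box $]1,\frac32[\,\times\,]\bar q_{i+1,j}-2\sigma,\bar q_{i+1,j}+2\sigma[$, a bundle $z=(t,q)$ is **permitted** if, for some $a$ and some $\hat k\in[1,\infty]$,
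$$q=\bar q_{i+1,j}-h/\hat k\quad\text{and}\quad U_0(s_i,z)=G^a_Y\big(\Gamma^a_{XY}(\hat k)\big).\tag{7}$$

We do this for all $X$ and $Y$. The boxes are disjoint, and every point of the plane outside them is permitted.

The permitted set is closed and semi-algebraic. Every such set is the zero set of a $C^2$ semi-algebraic function with real coefficients (van den Dries and Miller, 1996, 4.22). Squaring and scaling gives a $C^2$ function $\rho\ge0$ that vanishes exactly on the permitted set, with first and second partial derivatives bounded by $\epsil/100$. These requirements are first-order. By Tarski's theorem they are met by a function defined with integer coefficients, and an algorithm finds one by searching through formulas. Finally put
$$U(\theta,z)=\begin{cases}U_0(0,z)-\rho(z)+\theta t,&\theta<0,\\ U_0(\theta,z)-\rho(z),&0\le\theta\le1,\\ \frac{3+\theta}2v(q)-t-b(t)-\rho(z),&\theta>1,\end{cases}\qquad r=\frac{189}{64}+4\epsil+\frac{\kappa\psi(1)}4.$$

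**Lemma 3.2.** The function $U$ defines a $\delta$-regular economy, and $E[F]\le r$ for every mechanism. Equality holds if and only if the following conditions hold almost everywhere.

- (E1) Type $0$ of each buyer has utility $-2\epsil$, and the assigned bundles are permitted.
- (E2) Two high types receive $\frac12$ each. A high type facing a low type receives $1$. High types pay at least $2$.
- (E3) If $\theta_1$ is in strip $i$ and $\theta_2$ is in strip $j$, then $q_1\in S_j(\theta_1)$ and $q_2\in S_i(\theta_2)$. Further, $q_1+q_2=1$ unless $\bar q_{ij}\in W$.

*Proof:* See the Appendix. ∎

### 3.3 Mechanisms that Attain the Bound

Let the rival be at position $k$ of the main strip of $X$. The three strips of a node $Y$ have different tasks in the buyer's menu. The entry strip brings her rent to a level that names a label of $X$. On the main strip her share jumps at some position $\gamma$, and the rent records $\gamma$. On the exit strip she takes what the rival leaves, which reveals a number $\hat k\ge k$. Condition (7) then checks that $\gamma$ is the reach of the label at $\hat k$.

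**Theorem 3.1.** The economy $U$ and the rational number $r$ can be computed from the claim system and $\delta$. They have the following properties.

(a) If $E[F]=r$, then there is an admissible labeling that describes $F$ as follows. Consider profiles with buyer 1 in a main strip of the first class and buyer 2 in a main strip of the second class. Let either buyer be at position $k$ of $X$, with label $a$ and main strip $j$. Let the other be in the main strip $i$ of $Y$. For almost every $k$ there is $\hat k\ge k$ such that the other buyer receives $\bar q_{ij}+h$ at almost all positions below $\Gamma^a_{XY}(\hat k)$, and $\bar q_{ij}-h$ at almost all positions above it.

(b) If some labeling tolerates some rounding, then some mechanism earns $r$, and $\sup\{E[F]\mid Rn(F)\text{ is finite}\}=r$. If the rounding has finitely many values, then this supremum is attained.

*Proof:* See the Appendix. ∎

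## 4 Optimal Mechanisms

A **machine** has finitely many states and one register, which holds a positive integer. In a non-halting state it does one of two things, for a prime $p\in\{2,3\}$. It multiplies the register by $p$. Or it tests divisibility by $p$, divides if possible, and branches on the outcome. Such machines effectively simulate all Turing machines, with the configuration coded in the register (Minsky, 1967, Chapter 14). We use three standard consequences.

- (M1) It is undecidable whether a machine halts when started with register $1$.
- (M2) It is undecidable whether the register stays bounded in that run. To see this, simulate a Turing machine that writes down the number of its steps.
- (M3) Some machine with halting states $\mathrm{Yes}$ and $\mathrm{No}$ has the following property: no computable set contains all initial register values that lead to $\mathrm{Yes}$ and none that lead to $\mathrm{No}$.

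By duplicating states we may assume that no state leads directly to itself. Take a predicate for each state, and call the initial one $\mathrm{Start}$. The moves become **rules** $P(f(k))\to P'(f'(k))$, which are clauses. For example, a test for divisibility by $2$ gives $P(2k)\to P'(k)$ and $P(2k-1)\to P''(2k-1)$.

### 4.1 The Optimal Revenue

*Proof of Theorem 2.1, part 1:* Take the rules of a machine, the fact $\mathrm{Start}(1)$, and the clause $\neg P(k)$ for each halting state $P$. Every model contains the run. If the machine does not halt, then the run is a model. So a model exists if and only if the machine does not halt.

By Lemma 2.1 and Theorem 3.1, a model exists if and only if some mechanism earns $r$. By Proposition 2.1 and Lemma 3.2, this holds if and only if the optimal revenue is at least $r$. Now apply (M1). ∎

### 4.2 Optimal Mechanisms when $Rn(F)$ is Finite

*Proof of Theorem 2.1, part 2:* Take the rules, the fact $\mathrm{Start}(1)$, and the clause $\neg P(5k)$ for every state $P$. The register is never a multiple of $5$, so the run is a model. Thus the optimal revenue and the supremum over finite ranges both equal $r$, and the two questions in part 2 coincide. If the register is bounded, then the model is finite, and a mechanism with finite range earns $r$.

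Let the register be unbounded, and let by way of contradiction $E[F]=r$ with $Rn(F)$ finite. Theorem 3.1(a) and Lemma 2.1(a) give a labeling and a model. The model contains the run, so $\mathrm{Int}$ is true at every integer.

Some rule $C$, with conclusion $P'$, is used by the run for infinitely many $k$. At these $k$ the typical label of $C$ is its positive literal, because the other two literals are false. Also, *false* is typical for $P'$ at every multiple of $5$. Hence both labels occur with positive measure beyond any given position. Their reaches towards each other tend to $\infty$.

Consider the thresholds $\Gamma^a_{XY}(\hat k)$ in Theorem 3.1(a). A threshold in $]1,\infty[$ is the position of a type who is indifferent between two distinct bundles assigned by $F$. By the single-crossing property there are finitely many such types. Thus every sufficiently large threshold equals $\infty$.

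Far enough out, both of the above labels therefore have threshold $\infty$. On a set of profiles of positive measure both buyers then receive their larger share, and $q_1+q_2=1+2h$. This is a contradiction. Now apply (M2). ∎

### 4.3 Optimal Mechanisms that are not Computable

*Proof of Theorem 2.1, part 3:* Take the machine in (M3) and two more predicates, $\mathrm{Yes}'$ and $\mathrm{Out}$. The program consists of every rule and its converse, the fact $\mathrm{Yes}(1)$, and the clauses
$$\mathrm{Yes}(k)\to\mathrm{Yes}'(k),\qquad \mathrm{Yes}'(k)\to\mathrm{Yes}(k+1),\qquad\neg\mathrm{No}(k),$$
$$C_1:\ \mathrm{Start}(k)\to\mathrm{Out}(k),\qquad C_2:\ \mathrm{Out}(k)\to\mathrm{Start}(k).$$
It has a model. Let $P(m)$ be true when the run from state $P$ with register $m$ reaches $\mathrm{Yes}$, let $\mathrm{Yes}'$ be true everywhere, and let $\mathrm{Out}=\mathrm{Start}$. So the optimal revenue is $r$.

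In every model $\mathrm{Yes}$ is true everywhere. Hence $\mathrm{Start}(m)$ is true if $m$ leads to $\mathrm{Yes}$, and false if $m$ leads to $\mathrm{No}$.

Let $F$ be optimal, and take its labeling and model. Again $\mathrm{Int}$ is true at every integer. Fix an integer $m\ge3$ and let $B_m=\,]m-w(m),m+w(m)[$. If $\mathrm{Start}(m)$ is true, then the literal $\mathrm{Out}$ is typical for $C_1$ at $m$. By (2) and admissibility, the node $\mathrm{Out}$ has label *true* almost everywhere on $B_m$. If $\mathrm{Start}(m)$ is false, the same argument with $C_2$ gives the label *false* almost everywhere on $B_m$.

Consider the rectangle in which buyer 1 is in the main strip $j$ of $\mathrm{Out}$ at a position in $B_m$, and buyer 2 is in the main strip $i$ of $C_2$. On $B_m$ the reach towards $C_2$ is at least $2$ for *true*, and it is identically $1$ for *false*. By Theorem 3.1(a), the average of $q_2$ over the rectangle is at least $\bar q_{ij}$ in the first case and equals $\bar q_{ij}-h$ in the second.

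If $F$ were computable, we could therefore decide $\mathrm{Start}(m)$ for all $m\geq 3$. This contradicts (M3). ∎

**Remark 1.** The last proof uses one fixed accuracy, say $h/3$. The obstruction is not a difficulty with exact arithmetic.

## 5 Concluding Remarks

The single-crossing property makes the strategy-proof menus of one buyer easy to describe. We have shown that it does not make the optimal way of fitting two buyers' menus together computable. This remains so under convexity, normality and arbitrarily small income effects. No formula or axiom that an algorithm can apply yields an optimal mechanism on all these domains.

We have not shown that revenue is hard to approximate. In part 1, the loss caused by a machine that halts late may be very small. We also do not know whether the results persist for separable preferences $\theta q-b(t)$, or when the seller may offer lotteries over bundles.

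## Appendix

**Proof of Proposition 2.1:** Since $-U_t\ge1-\delta$, the individually rational bundles of the types in $[0,1]$ lie in a compact set. Let $\mathcal M$ be the space of its closed subsets that contain $(0,0)$. It is compact in the Hausdorff metric. Let $(t(M,\theta),q(M,\theta))$ be the best bundle of $\theta$ in $M$ with the smallest share.

By the single-crossing property, a best bundle of a type has no larger share than any best bundle of a higher type. So for each $M$ the best bundle is unique for all but countably many $\theta$. By the maximum theorem, $t(M,\theta)$ and $q(M,\theta)$ are lower semicontinuous. With dominated convergence it also shows that $\mathrm{Rev}(M)=\int_0^1t(M,\theta)\,d\theta$ is continuous.

Take mechanisms $F^n$ whose revenues tend to the supremum. Let $M^n_i(\theta_{-i})$ be the closure of $\{(0,0)\}\cup\{F^n_i(\theta,\theta_{-i})\mid\theta\text{ rational}\}$. This is a Borel map into $\mathcal M$. The left limit of a menu at $\theta>0$ lies in this set and is best for $\theta$. Hence $\mathrm{Rev}(M_i^n(\theta_{-i}))$ is the revenue of the menu, and
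$$q(M^n_1(\theta_2),\theta_1)+q(M^n_2(\theta_1),\theta_2)\le1.$$

Along a subsequence, the law of $(\theta,M^n_i(\theta))$ converges weakly to some $\nu_i$, for $i=1,2$. Each point in the support of $\nu_i$ is a limit of points on the graphs of the $M^n_i$. By lower semicontinuity, $q(M_1,\theta_1)+q(M_2,\theta_2)\le1$ whenever $(\theta_2,M_1)\in\operatorname{supp}\nu_1$ and $(\theta_1,M_2)\in\operatorname{supp}\nu_2$.

The first marginal of $\nu_i$ is uniform, so the section of its support at every $\theta$ is nonempty and compact. By the measurable maximum theorem there is a Borel selection $M_i(\theta)$ that maximizes $\mathrm{Rev}$ on these sections. Give buyer $i$ her best bundle in $M_i(\theta_{-i})$ with the smallest share. This is a mechanism. Its revenue is at least $\sum_i\int\mathrm{Rev}\,d\nu_i$, which is the supremum. ∎

**Proof of Lemma 2.1:** (a) Clashing is an open condition on finite positions. So typical labels of an admissible labeling do not clash. Hence the facts hold, and by (2) every chosen literal is true.

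Suppose an original predicate is true at $m$. Then $\mathsf{end}$ is not chosen at any $k<m$. By (1) and induction, $\mathrm{Int}(k)$ is true for all $k\le m$. This proves the last assertion.

Now consider an original clause at $k$. If $\mathrm{Int}(k)$ is true, its chosen literal is an original one. If $\mathrm{Int}(k)$ is false, all original predicates are false from $k$ on, so its negative literal is true. In both cases the clause holds.

(b) Let $n_0\in[1,\infty]$ be the supremum of $1$ and the integers at which some predicate is true in the model. Put
$$e_n=8c/n^2,\qquad \tau_1=c,\qquad \tau_n'=\tau_n+2e_n,\qquad \tau_{n+1}=\tau_n'+2e_n.$$
All the $\tau_n$ and $\tau_n'$ are below $54c$. If $n$ is the integer nearest to $k$, then $2w(k)\le e_n$.

**Step 1: The labeling.** Give each original predicate its truth value at the nearest integer. Let $\mathrm{Int}$ be true exactly within $\tau_n$ of the integers $n\le n_0+1$. Let $\mathrm{Int}'$ be true exactly within $\tau_n'$ of the integers $n\le n_0$.

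Call a literal **safe** at $k$ if it holds at all positions $m$ with $|f^{-1}(m)-k|\le2w(k)$. Label each clause by its first literal, $\neg\mathrm{Int}$ or $\neg\mathrm{Int}'$, wherever that literal is safe. Elsewhere let $n$ be the integer nearest to $k$, and proceed as follows.

- For an original clause we have $|k-n|\le \tau_n+e_n$. Each relevant $m$ is then within $5(\tau_n+2e_n)<\frac12$ of $f(n)$. Choose a literal that is true at $n$ in the model. It is safe.
- For the first clause of (1) we have $|k-n|\le \tau_n+e_n$ and $n\le n_0+1$. If $n\le n_0$, choose $\mathrm{Int}'(k)$, which is safe. Otherwise choose $\mathsf{end}$.
- For the second clause of (1) we have $|k-n|\le \tau_n'+e_n$ and $n\le n_0$. Choose $\mathrm{Int}(k+1)$, which is safe.

These three cases arise only for $k<n_0+2$. Labels at position $\infty$ are arbitrary, since they never clash.

**Step 2: The rounding.** Partition $[1,\infty[$ into a locally finite family of intervals, and let $\hat k$ be the right endpoint of the interval of $k$. Replacing $w$ by $2w$ strictly increases both $f(k+w(k))$ and the solution $x$ in the definition of the reaches. By continuity we can therefore choose the intervals so short that a rounded clash involving a literal implies $|f^{-1}(m)-k|\le2w(k)$. We also require $\hat m\le m+\frac14$.

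Safe literals then have no rounded clashes. Neither have the facts, whose reaches are constant. A rounded clash with $\mathsf{end}$ requires $k<\hat m\le n_0+\frac34$, but $\mathsf{end}$ is used only for $k>n_0+0.9$. So the labeling tolerates the rounding.

**Step 3: Finite models.** Let $n_0<\infty$. Reset $\hat k=\infty$ for $k>K=5(n_0+3)$. The facts are not affected.

A clause at $k>K$ has label $\neg\mathrm{Int}$ or $\neg\mathrm{Int}'$. The opposing label *true* occurs only at $m<n_0+2$, where its rounded reach is below $n_0+3$.

A predicate at $m>K$ has label *false*. The opposing positive literals occur only at $k<n_0+2$, where their rounded reach is at most $f(n_0+3)\le K$. So no clash appears. ∎

**Proof of Lemma 3.1:** (a) For low types,
$$U_0=-t+\frac{\frac78v(q)-\frac12b(t)+\kappa\int_\theta^{1/2}(\psi(q)-\pi(s,q))\,ds}{1-\theta}.$$
Together with the formula for high types, this shows that $U_0$ and $\partial_\theta U_0$ are sums of a function of $q$ and a function of $t$. For any two bundles we obtain
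$$\Delta U_0=A\,\Delta q-B\,\Delta t,\qquad \Delta\partial_\theta U_0=A'\Delta q+B'\Delta t,\tag{8}$$
with difference quotients $A\in[0.8,6]$, $B\in[1-4\epsil,1]$, $A'\in[\frac12,11]$ and $B'\in[0,8\epsil]$. Eliminating $\Delta t$ gives, almost everywhere,
$$d'=(A'+AB'/B)\,\Delta q-(B'/B)\,d.$$
The first coefficient lies in $[\frac12,12]$, and $B'/B\in[0,\frac1{12}]$. Solving this linear equation gives (4).

(b) Extend $b$ linearly to $t<0$, so that (8) still holds. Let $T(\theta,u)$ solve $U_0(\theta,T,q(\theta))=u$. Consider the equation
$$u'=\partial_\theta U_0(\theta,T(\theta,u),q(\theta)),\qquad u(0)=-2\epsil.$$
Its right side is measurable in $\theta$, and Lipschitz in $u$ by (8). So it has a solution. Put $t(\theta)=T(\theta,u(\theta))$.

Compare this path with the constant path $z(\theta_0)$. We have $d(\theta_0)=0$, with $\Delta q\ge0$ to the right of $\theta_0$ and $\Delta q\le0$ to the left. By (4), $d\ge0$ on both sides. This is strategy-proofness. Comparison with the constant path $(0,0)$ gives individual rationality. Type $0$ weakly prefers $(0,0)$ to every bundle on the path, so payments are nonnegative.

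(c) Let $t^*$ solve $U_0(0,t^*,\frac12)=-2\epsil$. Since $\frac78v(\frac12)=\frac{77}{64}$, we have $t^*\in[1.2,1.23]$. Compare the path with the constant path $(t^*,\frac12)$. For low types (4) gives $|d|\le0.03$. Then (8) gives $|t-t^*|\le(0.03+0.03)/0.96<0.07$. ∎

**Proof of Lemma 3.2:**

**Step 1: Regularity.** Monotonicity and the bound on $U_t$ follow from (8) and the bound on the derivatives of $\rho$. For $z'<z''$, the utility difference is strictly increasing on $[0,1]$ by (8). It is affine with positive slope on each side of $[0,1]$. This gives rich single-crossing.

Let $\theta\in[0,1]$. The function $U_0$ is additively separable and concave. Its second derivative in $q$ is at most $-0.8$, and its second derivative in $t$ is at most $-\epsil$ for $t<2$. Its marginal rate of substitution is nonincreasing in $t$.

The support of $\rho$ lies in $\{t\le\frac32,\ q\neq\frac12\}$, and the Hessian of $\rho$ has norm at most $\epsil/50$. Hence $U$ is concave. On that support, the derivative of $-U_q/U_t$ in $t$ has the sign of
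$$U_qU_{tt}-U_tU_{qt}\le-0.7\epsil+0.02\epsil<0.$$

**Step 2: The revenue of a menu.** Let $z(\cdot)$ be a menu and $u(\theta)=U(\theta,z(\theta))$. Payments are bounded by individual rationality. Thus $u$ is a maximum of uniformly Lipschitz functions of $\theta$, each differentiable except at the points $s_i$. Hence $u$ is Lipschitz and $u'=\partial_\theta U_0(\theta,z(\theta))$ almost everywhere.

By (3), $J=t+U_0-(1-\theta)\partial_\theta U_0$. Integration by parts gives
$$\int_0^1t(\theta)\,d\theta=\int_0^1\big[J(\theta,z(\theta))-\rho(z(\theta))\big]\,d\theta-u(0).\tag{9}$$
Individual rationality gives $u(0)\ge-2\epsil$. So $E[F]$ is at most $4\epsil$ plus the expectation of $J(\theta_1,F_1)+J(\theta_2,F_2)$, with equality exactly under (E1).

**Step 3: Pointwise maximization.** We maximize this sum subject to $q_1+q_2\le1$.

Let both types be high. The one-sided slopes of $v$ at $\frac12$ have ratio $\frac53$, while the coefficients $1+\theta_i$ have ratio at most $\frac43$. So the maximum is $\frac{11}8(2+\theta_1+\theta_2)$. If only $\theta_i$ is high, then her $J$ has slope at least $\frac32$ in $q$ and her rival's has slope at most $5\kappa$. So the maximum is $2(1+\theta_i)$. In both cases it is attained exactly under (E2).

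Let the types be in strips $i$ and $j$. The sum is at most $\kappa(\psi(q_1)+\psi(1-q_1))=\kappa\psi(1)$. Equality holds exactly when $q_1\in S(\theta_1)$, $q_2\in S(\theta_2)$, and the numbers $q_2$ and $1-q_1$ either coincide or lie in one interval of $W$.

Condition (E3) implies this. Conversely, suppose equality holds. Then $|q_1+q_2-1|\le2\sigma$, so neither share is $0$. Say $q_1\in S_{j'}(\theta_1)$ and $q_2\in S_{i'}(\theta_2)$. Then $\bar q_{ij'}$ and $\bar q_{i'j}$ differ by at most $4\sigma$, so they are equal. Thus either $(i',j')=(i,j)$, or $j'=i$ and $i'=j$. In the second case the shares are $\frac12\pm ih$ and $\frac12\pm jh$. They lie outside $W$, so they sum to $1$, which forces $i=j$. Hence (E3) holds in both cases.

The expectation of the maximum is $\frac14\cdot\frac{11}8\cdot\frac72+\frac12\cdot\frac72+\frac14\kappa\psi(1)=r-4\epsil$. ∎

**Proof of Theorem 3.1:** Every step of the construction is effective.

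(a) Let $E[F]=r$. Fix a node $X$ with main strip $j$. Put buyer 1 in that strip if $X$ is of the first class, and buyer 2 otherwise. For almost every position $k$ of this buyer, (E1) and (E3) hold at almost all types of the other buyer. Fix such a $k$, and consider the other buyer's menu.

Since $\rho=0$ almost everywhere on the menu, it is a path. Let $u$ be its rent. By Lemma 3.1(c), its bundles on the entry and exit strips of the block lie almost everywhere in the corresponding boxes.

**Step 1: The menu has a label.** Let $i$ be an entry strip of the block. Let $\theta\uparrow s_i$ through types whose bundles satisfy (6). Then $U_0(s_i,z(\theta))\to u(s_i)$. Thus $u(s_i)=u^a(s_i)$ for some label $a$, which is unique by (5).

Suppose the block has a next entry strip, $i+3$. On the three strips after $i$ the shares are within $H'$ of the reference shares. By (4),
$$|u(s_{i+3})-u^a(s_{i+3})|\le36\ell H'<\ell H/3.$$
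By (5), strip $i+3$ gives the same label. So one label $a$ serves the whole block. Assign it to position $k$ of $X$. This assignment is Borel, because $u(s_i)$ is Borel in $k$. Label the remaining null set in any Borel way.

**Step 2: The threshold is the reach.** Let $Y$ have main strip $i$ in the block. On this strip the shares are nondecreasing and equal $\bar q_{ij}\pm h$ almost everywhere. So there is $\gamma\in[1,\infty]$ such that, up to a null set, the larger share is given exactly at positions below $\gamma$. By Step 1 and (4), $u(s_i)=G^a_Y(\gamma)$.

On the exit strip of $Y$ the two buyers' shares sum to $1$, and the rival's share is at most $\bar q_{j,i+1}+h/k$. Hence (7) holds there almost everywhere with $\hat k\ge k$. Let $\theta\downarrow s_i$ along a sequence on which the label in (7) is constant and $\hat k$ converges. We obtain
$$u(s_i)=G_Y^{a'}\big(\Gamma^{a'}_{XY}(\hat k)\big)\quad\text{for some }a'\text{ and some }\hat k\ge k.$$
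The functions $G_Y^{a'}$ are injective and have disjoint ranges. So $a'=a$ and $\gamma=\Gamma^a_{XY}(\hat k)$.

**Step 3: Admissibility.** We have $\gamma\ge\Gamma^a_{XY}(k)$. By Fubini's theorem, at almost every clashing pair of positions both buyers receive their larger share. The shares would then sum to $1+2h$. So the clashing pairs form a null set.

(b) Let a labeling tolerate a rounding.

**Step 4: The mechanism.** We specify the shares and use the generated menus. If some type is high, take the shares in (E2). Otherwise let the buyer be in strip $i$ and her rival in strip $j$.

If $i=j$, buyer 1 receives $\frac12+ih$ and buyer 2 receives $\frac12-ih$. If the pair is outside the table or in its third row, the buyer receives the only share in $S_j(\theta)$. In the last row of the table, a buyer at position $k$ receives $\bar q_{ij}+h/\hat k$.

It remains to treat the block of a node $X$ when the rival is at position $k$ of the main strip of $X$, with label $a$.

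- On the main strip $i$ of $Y$, give $\bar q_{ij}+h$ at positions below $\Gamma^a_{XY}(\hat k)$, and $\bar q_{ij}-h$ elsewhere.
- On an exit strip $i$, give $\bar q_{ij}-h/\hat k$.
- On an entry strip $i$, give a constant share, within $H'$ of the reference share, for which $u(s_i)=u^a(s_i)$.

The entry shares exist, by induction along the block. Before the first entry strip, the shares differ from the reference shares only on strip $j$, and by at most $3Nh$. Between two entry strips they differ on two strips, by at most $h$. So by (4), $|u-u^a|\le36N\ell h$ at the start of each entry strip. A deviation of $\pm H'$ on that strip contributes at least $\ell H'/3>36N\ell h$ in the corresponding direction. The intermediate value theorem gives the required share. It lies in $S_j(\theta)$, since $LH+H'\le\sigma$.

**Step 5: It earns $r$.** Shares are nondecreasing in the buyer's own type. They satisfy (E3) and sum to at most $1$. For two main strips this is because the labeling tolerates the rounding. In the other cases it follows from the table.

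The bundles on the entry and exit strips of a block satisfy (6) and (7). All other bundles lie outside the boxes. Thus $\rho=0$ on every menu, and the menus are strategy-proof and individually rational for $U$. So (E1) holds.

A high type facing a high type pays at least $\frac74v(\frac12)>2$. A high type facing a low type pays at least $1.1+\frac74(v(1)-v(0.505))>2$, by Lemma 3.1(c) and the indifference of type $\frac12$. So (E2) holds, and $E[F]=r$ by Lemma 3.2.

**Step 6: Finite range.** A menu depends only on the buyer and on the rival's strip, label and rounded position. If the rounding has finitely many values, then there are finitely many menus, each with finitely many bundles. So $Rn(F)$ is finite.

In general, fix $K$ and make two changes. Give $(0,0)$ to every type whose rival is in a main strip at a position above $K$. In the last row of the table, lower the share to $\bar q_{ij}$ at positions above $K$, and generate the menu again. Shares only fall, so this is a mechanism, and its range is finite.

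The new mechanism satisfies (E1). It satisfies (E2) and (E3) unless some type is in a main strip at a position above $K$. This event has probability at most $2/K$, and $J$ is bounded. By (9), the revenue tends to $r$ as $K\to\infty$. ∎
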